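\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Lap}{\mathfrak{L}}

\begin{document}

\title{Prescribed Performance Control in the Presence of Delays: Counterexamples and a Short Proof of a Corrected Feasibility Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Berger, Bikas, Hachmeister and Rovithakis have proposed a prescribed performance controller for nonlinear systems of relative degree $n$ with measurement and input delays. We show that their feasibility theorem is false as stated, and we give a short proof of a corrected version. All its conclusions hold, with the original constants, once three hypotheses are added: the drift terms in the first $n-1$ equations are bounded, there are at most $4n$ inputs, and the bound on the rate of the input delay is two-sided. Examples show that none of the three can be omitted, although the last two can be traded for larger constants. Without the first, we obtain global existence, boundedness and the performance guarantee if the delays and the rate bound lie below a threshold that depends on the plant, the design, the reference and the initial data.
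\end{abstract}

\section{Introduction}

Funnel control~\cite{IRS02} and prescribed performance control~\cite{BR08,BR14} confine the tracking error of an uncertain system to an envelope chosen by the user. Both rely on a gain that becomes infinite at the boundary of the envelope, which makes them sensitive to delays in the loop.

Delays were treated by a bang-bang design in~\cite{LT13} and by a modified error transformation in~\cite{BR23}. Berger, Bikas, Hachmeister and Rovithakis~\cite{BBHR} refined the latter by a chain of stable filters whose output shifts the envelope. Their main result, \cite[Thm.~1]{BBHR}, asserts global existence, boundedness and prescribed performance for arbitrary relative degree. Delay margins for different controllers have since been derived in~\cite{Flo26,PJ26}. We know of no other proof of \cite[Thm.~1]{BBHR} and of no earlier correction.

That theorem cannot be proved at full strength, because it is false: its hypotheses admit a plant that escapes to infinity before any input reaches it. We therefore prove a corrected statement. Theorem~\ref{thm:main} gives an explicit delay condition when the drift terms in the first $n-1$ equations are bounded, and a data-dependent one for the whole system class. Corollary~\ref{cor:main} recovers all conclusions of~\cite{BBHR}, with the original constants, under three additional hypotheses. Section~\ref{sec:ex} shows that none of these can be omitted.

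The simplification comes from estimating the feedback signals themselves instead of the distances of the errors from their boundaries. One maximum principle then covers all $n$ stages of the controller, including the last, and one scalar estimate covers the delays. This replaces the explicit error thresholds, the inversion of the delay map, the matrix exponential estimates and the two-case argument at the last stage in~\cite{BBHR}.

The tools have a history. The controller and its error equations are those of~\cite{BBHR}, and the induction over the stages follows~\cite{BR14,BBHR}. The maximum principle is a form of the usual funnel invariance argument; see~\cite{HIR10} and \cite[Lem.~1]{Flo26} for quantitative versions. Integrating the input over the delay window is the device behind Artstein's reduction~\cite{Art82}. The last step is a small-gain argument, cf.~\cite{JTP94}. A delay-independent a priori bound is also used in~\cite{PJ26} to obtain a delay threshold.

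\paragraph{Notation}
We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $\Id$ for the identity matrix, and $\|w\|_t:=\sup_{s\in[0,t]}\|w(s)\|$. The space $\mathcal W^{1,\infty}$ consists of the bounded, globally Lipschitz functions. Relations involving derivatives hold almost everywhere.

\section{Problem statement}

\paragraph{System class}
We use the setting of~\cite{BBHR} in vector form. With $x=(x_1,\ldots,x_n)$, $x_j(t),u(t)\in\R^m$, $\eta(t)\in\R^q$ and output $y=x_1$, the plant is
\begin{equation}\label{eq:sys}
\begin{aligned}
\dot x_j&=f_j(t,x_1,\ldots,x_j)+x_{j+1},\qquad 1\le j<n,\\
\dot x_n&=f_n(t,x,\eta)+G(t,x,\eta)\,u(t-\tau_u(t)),\\
\dot\eta&=h(t,x,\eta).
\end{aligned}
\end{equation}
Components are denoted by $x_{i,j}$, $f_{i,j}$, and so on. The functions $f_j,G,h$ are piecewise continuous in $t$ and locally Lipschitz in the state, locally uniformly in $t$. They are bounded in $t$, that is, bounded when $t\ge0$ and the state ranges over a compact set. The controller has access to $x(t-\tau_s)$ at time $t$.

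\begin{assumption}\label{A1}
There are constants $d_i\ge 0$ with $|f_{i,n}(t,x,\eta)|\le d_i(\|x\|+\|\eta\|+1)$ for almost all $t$ and all $x,\eta$. For every locally essentially bounded $\xi$, the solutions of $\dot\eta=h(t,\xi(t),\eta)$ are global and obey
\[
\|\eta(t)\|\le\kappa(t,\|\eta(0)\|)+\gamma(\|\xi\|_t)+c .
\]
Here $c\ge0$, $\kappa$ is a $\mathcal{KL}$-function decreasing in its first argument, and $\gamma\in\mathcal K_\infty$ satisfies $\gamma(s)\le\bar\gamma_1s+\bar\gamma_2$ with $\bar\gamma_1,\bar\gamma_2>0$.
\end{assumption}

\begin{assumption}\label{A2}
The delays are known, $\tau_s\ge0$ is constant, and $\tau_u\in\mathcal C^1([0,\infty),\R)$ satisfies $0\le\tau_u\le\bar\tau_u$ and $\dot\tau_u\le\nu<1$.
\end{assumption}

Our $d_i$ and $\nu$ are the numbers $\|d_i\|_\infty$ and $\bar{\dot\tau}_u$ of~\cite{BBHR}. Note that $\tau_u\ge0$ forces $\nu\ge0$. We put $T:=\tau_s+\bar\tau_u$ and prescribe a continuous history $\varphi$ of $(x,\eta)$ on $[-T,0]$. The input vanishes for $t<0$. We abbreviate
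\[
\hat w(t):=w(t-\tau_s),\qquad
\tau(t):=\tau_s+\tau_u(\max\{t-\tau_s,0\}),\qquad
u_\tau(t):=u(t-\tau(t)).
\]

\paragraph{Control objective}
Fix a reference $y_d\in\mathcal W^{1,\infty}$ and performance functions $\psi_{i,j}\in\mathcal W^{1,\infty}$ with positive infimum,\footnote{We read the condition $\inf\psi_{i,j}>-\tau_s$ in \cite[Sec.~III]{BBHR} as a misprint for this one. The examples in Section~\ref{sec:ex} satisfy both.} where $\psi_{i,n}=\psi_n$ for all $i$. They are extended to the left as constants where necessary. The aim is to keep all signals bounded and to keep the $i$th tracking error, shifted by a correction term, between $\pm\psi_{i,1}$.

\section{Controller design}

We recall the controller of~\cite{BBHR}. Its parameters are $\alpha,k_{i,j},k_n>0$, $\delta\in[0,1)$, and a matrix $S\in\R^{m\times m}$ such that
\begin{equation}\label{eq:S}
\sigma v^\top Sv\ge s^*\|v\|^2\quad\text{for all }v\in\R^m
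\end{equation}
for some $\sigma\in\{-1,1\}$ and $s^*>0$. The correction terms $I=(I_1,\ldots,I_n)$ vanish for $t\le0$ and solve
\begin{equation}\label{eq:I}
\dot I_j=-\alpha I_j+I_{j+1}\quad(j<n),\qquad
\dot I_n=-\alpha I_n+S(u-u_\tau).
\end{equation}
They enter the feedback through
\begin{equation}\label{eq:P}
P_j:=\sum_{k=1}^{\min\{j,n\}}\binom{j-1}{k-1}(-\alpha)^{j-k}I_k,\qquad 1\le j\le n+1,
\end{equation}
where $P_{n+1}$ is needed only in the proof. With $a_0:=\hat y_d$ and $\chi(s):=\max\{s-\delta,0\}$, the control law for $t\ge0$ is
\begin{equation}\label{eq:ctrl}
\begin{aligned}
e_j&=\hat x_j+P_j-a_{j-1}, &\qquad z_{i,j}&=e_{i,j}/\hat\psi_{i,j}\qquad(1\le j\le n),\\
a_{i,j}&=-\frac{k_{i,j}\,z_{i,j}}{1-z_{i,j}^2}\quad(1\le j<n), &
u&=-\sigma\,\frac{k_n\chi(\|z_n\|)}{1-\|z_n\|^2}\,z_n .
\end{aligned}
\end{equation}
It is used on the domain
\begin{equation}\label{eq:dom}
|z_{i,j}|<1\quad(1\le i\le m,\ 1\le j<n),\qquad\|z_n\|<1 .
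\end{equation}
A closed-loop solution $(x,\eta,I)$ on $[-T,\omega)$ extends the history, is locally absolutely continuous on $[0,\omega)$, and satisfies \eqref{eq:sys} and \eqref{eq:I}--\eqref{eq:dom} there.

Up to time $\tau_s$ the controller sees only the history. We call $\varphi$ \emph{admissible} if the controller signals exist and satisfy~\eqref{eq:dom} on $[-\bar\tau_u,\tau_s]$, as required in~\cite{BBHR}. It has \emph{size at most $\rho$} if $\|\eta(0)\|\le\rho$ and $a_1,\ldots,a_{n-1},u$ are bounded in norm by $\rho$ on $[0,\tau_s]$. By continuity, every admissible history has finite size.

\section{Main results}

We first record the statement under discussion. Let $A\in\R^{n\times n}$ be the upper triangular Jordan block with eigenvalue $-\alpha$, and let $M,\mu>0$ satisfy $\|e^{At}\|\le Me^{-\mu t}$ for $t\ge0$. (The block diagonal matrix used in~\cite{BBHR} gives the same norms.) Set $\Theta:=\sup\|G-S\|$, $b:=\binom{n}{\lfloor n/2\rfloor}$ and
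\begin{align*}
C_\tau&:=\frac M\mu\left(\frac{\nu}{1-\nu}+\Big(\mu+\frac{\|A\|M}{1-\nu}\Big)T\right),\\
\tilde c&:=(1+\bar\gamma_1)\max\{\alpha^{n-1},1\}\,nb\max_i d_i+\max\{\alpha^n,1\}\,b .
\end{align*}

\begin{assumption}\label{A3}
$\Theta+(1-\delta)\,\tilde c\,\|S\|C_\tau<\frac{1-\delta}{2}s^*$.
\end{assumption}

According to \cite[Thm.~1]{BBHR}, under Assumptions~\ref{A1}--\ref{A3} and for an admissible history, the closed loop has a solution, and every solution extends to a maximal one on $[-T,\omega)$ such that
\begin{enumerate}
\item[(i)] $\omega=\infty$;
\item[(ii)] $x$, $\eta$, $I$ and $u$ are bounded;
\item[(iii)] $|\hat y_i(t)-\hat y_{d,i}(t)+I_{i,1}(t)|<\hat\psi_{i,1}(t)$ for all $t\ge0$ and all $i$;
\item[(iv)] $|I_{i,1}(t)|\le C_\tau\|S\|\,\|u\|_t$ for all $t\ge0$ and all $i$.
\end{enumerate}
With $d:=(\sum_i d_i^2)^{1/2}$, consider the additional hypotheses
\begin{enumerate}
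\item[(H1)] $f_1,\ldots,f_{n-1}$ are bounded;
\item[(H2)] $d\le2\sqrt n\,\max_i d_i$;
\item[(H3)] $|\dot\tau_u|\le\nu$.
\end{enumerate}
The first holds for $n=1$ and for plants in normal form, where $f_1=\cdots=f_{n-1}=0$. The second holds whenever $m\le4n$, and the third holds for constant delays.

\begin{proposition}\label{prop:false}
The statement \cite[Thm.~1]{BBHR} is false. It remains false if any two of (H1)--(H3) are added to its hypotheses.
\end{proposition}

The proof is given in Section~\ref{sec:ex}. Our positive result uses the constants
\[
\ell:=\Big(\sum_{k=0}^{n-1}\alpha^{-2k}\Big)^{1/2},\qquad
L:=2^{n-1}\ell\,(1+\bar\gamma_1)d+(2^n-1)\alpha,\qquad
\Lambda:=\begin{cases}2T+\nu/\alpha&\text{if (H3) holds},\\ 2T+2\nu/\alpha&\text{otherwise}.\end{cases}
\]

\begin{theorem}\label{thm:main}
Fix a plant satisfying Assumption~\ref{A1}, a reference, performance functions, and design parameters with $\Theta<s^*$. For every $\rho>0$ there is $\Lambda^*>0$ with the following property. Let the delays satisfy Assumption~\ref{A2}, let the history be admissible of size at most $\rho$, and suppose that either
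\begin{enumerate}
\item[(a)] (H1) holds and $\Theta+L\|S\|\Lambda<s^*$, or
\item[(b)] $\Lambda<\Lambda^*$.
\end{enumerate}
Then the closed loop has a unique maximal solution, and every solution is a restriction of it. This solution satisfies (i)--(iii) and
\begin{equation}\label{eq:iv}
\|I_1(t)\|\le\alpha^{1-n}\Lambda\|S\|\,\|u\|_t\qquad\text{for all }t\ge0 .
\end{equation}
\end{theorem}

The proof is in the Appendix. Condition~(a) does not involve $\rho$, so it covers all admissible histories. A comparison of constants now gives the statement in its original form.

\begin{corollary}\label{cor:main}
Under Assumptions~\ref{A1}--\ref{A3} and (H1)--(H3), all conclusions of \cite[Thm.~1]{BBHR} hold for every admissible history. Hypothesis (H2) may be omitted if $\max_i d_i$ is replaced by $d$ in $\tilde c$. Hypothesis (H3) may be omitted if $C_\tau$ is replaced by $2C_\tau$ in Assumption~\ref{A3} and in~(iv).
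\end{corollary}

\begin{IEEEproof}
It suffices to show that
\begin{equation}\label{eq:compare}
\ell\Lambda\le C_\tau\qquad\text{and}\qquad L\le2\ell\tilde c .
\end{equation}
Indeed, Assumption~\ref{A3} then gives $\Theta+L\|S\|\Lambda\le\Theta+2\tilde c\|S\|C_\tau<s^*$, which is~(a), and \eqref{eq:iv} implies (iv) because $\alpha^{1-n}\le\ell$.

The last unit vector $v\in\R^n$ satisfies $v^\top A=-\alpha v^\top$ and $\|A^{-1}v\|=\ell/\alpha$. Since $\Id-2vv^\top$ is orthogonal,
\[
\|A^{-1}\|\|A\|\ge\|A^{-1}(\Id-2vv^\top)A\|=\|\Id+2\alpha A^{-1}vv^\top\|\ge2\ell-1 .
\]
Moreover, $M\ge1$, and $M/\mu\ge\|A^{-1}\|$ because $A^{-1}=-\int_0^\infty e^{At}\dd t$. Hence
\[
C_\tau\ge\|A^{-1}\|\nu+(1+\|A^{-1}\|\|A\|)T\ge\ell(\nu/\alpha+2T).
\]
The right-hand side equals $\ell\Lambda$ under (H3) and is at least $\ell\Lambda/2$ in any case.

The standard bound $\binom{2k}{k}\ge4^k/(2\sqrt k)$, $k\ge1$, gives $2^{n-1}\le\sqrt n\,b$. Termwise comparison gives $\sqrt n\,\alpha\le\ell\max\{\alpha^n,1\}$. Thus $2^n\alpha\le2\ell\max\{\alpha^n,1\}b$ and, by (H2), $2^{n-1}d\le2nb\max_i d_i$. These two estimates yield $L\le2\ell\tilde c$. With $d$ in place of $\max_i d_i$, they do not need (H2).
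\end{IEEEproof}

\begin{remark}
The main gap in~\cite{BBHR} is a circular choice of constants. There the correction terms are confined to a box of size $\delta_I$. In Phase~4, $\delta_I$ is chosen in terms of a constant $C_3$ that is taken to be independent of it. However, $C_3$ contains bounds on $a_j$ and $\dot a_{n-1}$. These come from suprema of $f_1,\ldots,f_{n-1}$ over sets that grow with $\delta_I$.
\end{remark}

\section{Counterexamples}\label{sec:ex}

This section proves Proposition~\ref{prop:false}. Of the three additional hypotheses, Examples~\ref{ex1} and~\ref{ex2} violate only (H1), Example~\ref{ex3} only (H2), and Example~\ref{ex4} only (H3).

Throughout, $\tau_s=0$, $G=S=\Id$ and $\delta=0$. The numbers $\sigma,s^*,\alpha$, all gains and all performance functions equal~$1$. We take $\dot\eta=-\eta$ with zero history, and $\bar\gamma_1=1$. Assumption~\ref{A3} then reads $\tilde cC_\tau<1/2$. For $n=1$ we use $M=\mu=1$. For $n=2$ we have $A+A^\top\le-\Id$ and $\|A\|\le2$, and we use $M=1$, $\mu=1/2$. For a constant delay $\tau_u\equiv T$ we take $\nu=0$. Each history below makes all $z_{i,j}$ vanish for $t\le0$, so it is admissible.

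\begin{example}[Finite escape]\label{ex1}
Let $m=1$, $n=2$, $0<T<1/20$ and
\[
\dot x_1=x_1^2+x_2,\qquad\dot x_2=u(t-T).
\]
Then $\tilde c=2$ and $C_\tau\le5T$, so Assumptions~\ref{A1}--\ref{A3} hold. Take $y_d\equiv2/T$ and the constant history $(x_1,x_2)=(2/T,0)$. No input arrives before time $T$. Hence $x_2=0$ and $x_1(t)=(T/2-t)^{-1}$ along any solution, so $\omega\le T/2$ and (i) fails.

This is the mechanism of \cite[Rem.~1]{BBHR}, moved from the last equation to the first. Since $T$ can be arbitrarily small, it also shows that $\Lambda^*$ cannot be chosen independently of both the reference and the history.
\end{example}

Imposing linear growth on all $f_j$ would not repair the statement, as the next example shows.

\begin{example}[A linear plant]\label{ex2}
Let $m=1$, $n=2$, $T=\ln(21/20)<1/20$ and
\[
\dot x_1=81x_1+x_2,\qquad\dot x_2=u(t-T),
\]
with $y_d\equiv1$ and constant history $(1,0)$. Assumptions~\ref{A1}--\ref{A3} hold as before. Suppose that (i) and (ii) hold. Put $\Lap w:=\int_0^\infty e^{-t}w(t)\dd t$ and $U:=\Lap u$. We have $\Lap u_\tau=\frac{20}{21}U$, and $\Lap\dot w=\Lap w-w(0)$ for each state variable $w$. Therefore
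\[
\Lap x_2=\tfrac{20}{21}U,\qquad\Lap x_1=-\tfrac1{80}-\tfrac1{84}U,\qquad
\Lap I_2=\tfrac1{42}U,\qquad\Lap I_1=\tfrac1{84}U .
\]
Thus $\Lap(x_1-y_d+I_1)=-81/80<-1$, which contradicts~(iii).
\end{example}

\begin{example}[Many inputs]\label{ex3}
Let $n=1$, $m=41^2$, $\tau_u\equiv T=\ln(21/20)$ and $f_{i,1}(x)=\frac1{41}\sum_kx_{k,1}$. We may take $d_i=1$. Then $\tilde c=3$ and $C_\tau=2T$, so Assumptions~\ref{A1}--\ref{A3} hold. Let all components of $y_d$ and of the history of $x$ equal~$1$. With bars denoting averages over the components,
\[
\dot{\bar x}=41\bar x+\bar u_\tau,\qquad\dot{\bar I}=-\bar I+\bar u-\bar u_\tau .
\]
If (i) and (ii) hold, then $\Lap\bar x=-\frac1{40}-\frac1{42}\Lap\bar u$ and $\Lap\bar I=\frac1{42}\Lap\bar u$. Thus $\Lap(\bar x-1+\bar I)=-41/40$, again contradicting~(iii).
\end{example}

\begin{example}[A rapidly decreasing delay]\label{ex4}
Let $m=n=1$, $f_1(x)=-x/20$, $\nu=1/4$ and $T=1/40$. Then $\tilde c=11/10$ and $C_\tau=47/120<2/5$, so Assumptions~\ref{A1} and~\ref{A3} hold.

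Consider two $1$-periodic functions: the sawtooth equal to $s/4$ on $[0,1)$, and the square wave equal to $1/\sqrt2$ on $[0,3/4)$ and to $-1/\sqrt2$ on $[3/4,1)$. Let $p$ and $\zeta$ be their convolutions with an even nonnegative mollifier of small width. Then $0\le p\le1/4$, $p'\le1/4$ and $\zeta(0)=0$. The function $v:=-|\zeta|\zeta/(1-\zeta^2)$ satisfies $|v|\le1$.

As the width tends to zero, $\int_0^1v\dd s\to-1/2$, and $v(s-p(s))\to-1$ for each $s\in(0,1)$. By dominated convergence we can fix the width so that
\[
\beta:=\int_0^1\big(v(s)-v(s-p(s))\big)\dd s>\tfrac25 .
\]
The delay $\tau_u(t):=p(10t)/10$ satisfies Assumption~\ref{A2}. Let $x$ and $I_1$ be the responses, from zero history, to the input $u(t):=v(10t)$, $t\ge0$. Both belong to $\mathcal W^{1,\infty}$. So does the reference given by $y_d(t):=x(t)+I_1(t)-\zeta(10t)$ for $t\ge0$ and by zero for $t<0$.

For this reference $z_1(t)=\zeta(10t)$, so the controller reproduces $u$, and we have a global closed-loop solution. By~\eqref{eq:I}, the long-time average of $I_1$ equals $\beta>C_\tau$. Since $|u|\le1$, (iv) fails.
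\end{example}

\section{Conclusion}

The feasibility theorem of~\cite{BBHR} does not hold as stated, but it holds with its original constants under (H1)--(H3). Of these hypotheses, (H2) and (H3) affect only the constants. Without (H1), the controller remains feasible for $\Theta<s^*$ when the delays and the rate bound are small enough, and the threshold must in general depend on the reference or the initial data. Both results follow from the same small-gain argument.

\section*{Appendix -- Proof of Theorem~\ref{thm:main}}

We begin with two lemmas. The first says that a funnel feedback is bounded by the disturbance it has to reject.

\begin{lemma}\label{lem:max}
Let $S$ be a square matrix satisfying~\eqref{eq:S}, and let $g:[0,1)\to[0,\infty)$ be continuous and nondecreasing. Let $e$ and $\psi$ be absolutely continuous on $[t_0,t_1]$ with $\|e\|<\psi$. Put $z=e/\psi$ and $v=-\sigma g(\|z\|)z$. If $\|\dot e-Sv\|+|\dot\psi|\le B$, then
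\[
\|v(t)\|\le\max\{\|v(t_0)\|,\,B/s^*\}\qquad\text{for all }t\in[t_0,t_1].
\]
\end{lemma}

\begin{IEEEproof}
We have $\psi\,z^\top\dot z=z^\top Sv+z^\top(\dot e-Sv-\dot\psi z)\le\|z\|\,(B-s^*\|v\|)$. So on every interval where $\|v\|\ge B/s^*$, the function $\|z\|$ is nonincreasing, and hence so is $\|v\|=g(\|z\|)\|z\|$. The claim follows by continuity.
\end{IEEEproof}

The second lemma bounds the correction terms by the input.

\begin{lemma}\label{lem:delay}
Let Assumption~\ref{A2} hold, and let $u$ be continuous on $[0,t]$ and zero for negative times. Then the solution of~\eqref{eq:I} satisfies
\[
\|I_j\|_t\le\alpha^{j-n}\|I_n\|_t\quad(1\le j\le n),\qquad\|I_n\|_t\le\Lambda\|S\|\,\|u\|_t .
\]
\end{lemma}

\begin{IEEEproof}
Variation of constants gives $\|I_j\|_t\le\|I_{j+1}\|_t/\alpha$, which proves the first claim. For the second, let $w(t):=\int_{t-\tau(t)}^tSu(s)\dd s$. Then $w(0)=0$ and $\|w(t)\|\le\tau(t)\|S\|\|u\|_t$, where $0\le\tau\le T$. Furthermore,
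\[
\tfrac{\mathrm d}{\mathrm dt}(I_n-w)=-\alpha(I_n-w)-\alpha w-\dot\tau\,Su_\tau .
\]
Therefore
\[
\|I_n(t)\|\le\big(\tau(t)+T+J\big)\|S\|\,\|u\|_t,\qquad J:=\int_0^te^{-\alpha(t-s)}|\dot\tau(s)|\dd s .
\]
Under (H3) we have $J\le\nu/\alpha$. In general $|\dot\tau|\le2\nu-\dot\tau$, and integration by parts gives
\[
J\le\frac{2\nu}{\alpha}-\tau(t)+e^{-\alpha t}\tau(0)+\alpha\int_0^te^{-\alpha(t-s)}\tau(s)\dd s\le\frac{2\nu}{\alpha}-\tau(t)+T .
\]
In both cases $\tau(t)+T+J\le\Lambda$. The same estimate applies at all earlier times.
\end{IEEEproof}

The rest of the proof is arranged in four phases. Phase~1 sets up the closed loop. Phases~2 and~3 bound the virtual controls and the input, assuming a bound on $I_n$. Phase~4 shows that this bound is never reached.

\emph{Phase 1: The closed loop.}
The admissible history determines $X:=(\hat x,\hat\eta,I)$ on $[0,\tau_s]$. Let $\mathcal D$ be the relatively open set of pairs $(t,X)$, $t\ge0$, that satisfy~\eqref{eq:dom}. On $\mathcal D$ the input is a locally Lipschitz function of $(t,X)$. For $t\ge\tau_s$ the closed loop is thus a retarded equation for $X$. Its right-hand side is measurable in $t$, and it is bounded and Lipschitz in $X$ while the graph of $X$ stays in a compact subset of $\mathcal D$. By the basic existence, uniqueness and continuation theorems \cite[Ch.~2]{HVL93}, such an equation has a unique maximal solution on some $[0,\omega)$ with $\omega>\tau_s$, and $\omega<\infty$ is possible only if its graph lies in no compact subset of $\mathcal D$.

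By Pascal's rule, $\dot P_j=P_{j+1}$ for $j<n$ and $\dot P_n=P_{n+1}+S(u-u_\tau)$. Write $\hat f_j$ and $\hat G$ for the values of $f_j$ and $G$ along the solution at time $t-\tau_s$. On $[\tau_s,\omega)$ we obtain
\begin{align}
\dot e_j-a_j&=\hat f_j+e_{j+1}-\dot a_{j-1},\qquad j<n,\label{eq:ej}\\
\dot e_n-Su&=\hat f_n+P_{n+1}+(\hat G-S)u_\tau-\dot a_{n-1}.\label{eq:en}
\end{align}
All $e_j$ are bounded by the performance functions, because of~\eqref{eq:dom}.

\emph{Phase 2: The virtual controls.}
Fix $R>0$ and $t\in[\tau_s,\omega)$ with $\|I_n\|_t\le R$. Lemma~\ref{lem:delay} and~\eqref{eq:P} give
\begin{equation}\label{eq:Pbound}
\|P_j\|_t\le2^{j-1}\alpha^{j-n}R\quad(j\le n),\qquad\|P_{n+1}\|_t\le(2^n-1)\alpha R .
\end{equation}
In this phase and the next, ``bounded'' means bounded on $[\tau_s,t]$ by a constant $K$ that depends only on $R$, $\rho$ and the data fixed in the first sentence of the theorem. In particular, $K$ is independent of $t$ and of the delays. Its value may increase from line to line.

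We claim that $a_j$ and $\dot a_j$ are bounded for $0\le j<n$. This holds for $a_0=\hat y_d$. Suppose that it holds for all indices below $j$. Then $\hat x_k=e_k+a_{k-1}-P_k$ is bounded for $k\le j$. Hence $\hat f_j$ is bounded, and so is the right-hand side of~\eqref{eq:ej}. Lemma~\ref{lem:max}, applied to each component with $S=\sigma=s^*=1$ and $g(s)=k_{i,j}/(1-s^2)$, shows that $a_j$ is bounded. Consequently $1/(1-z_{i,j}^2)=1-z_{i,j}a_{i,j}/k_{i,j}$ is bounded. By~\eqref{eq:ej}, $\dot e_j$ is bounded, and hence so is $\dot z_j$. The chain rule now bounds $\dot a_j$, which proves the claim.

The number $R$ was used only to bound $\hat f_1,\ldots,\hat f_{n-1}$. Under (H1), $K$ is therefore independent of $R$.

\emph{Phase 3: The input.}
By Phase~2 and~\eqref{eq:Pbound}, $\|\hat x\|\le K+2^{n-1}\ell R$ on $[\tau_s,t]$. Assumption~\ref{A1} then gives $\|\hat f_n\|\le K+2^{n-1}\ell(1+\bar\gamma_1)dR$. So the right-hand side of~\eqref{eq:en} has norm at most $K+LR+\Theta\|u\|_t$. Apply Lemma~\ref{lem:max} with $g(s)=k_n\chi(s)/(1-s^2)$, and absorb $s^*\rho$ and the bound on $\dot\psi_n$ into $K$. This gives $s^*\|u\|_t\le K+LR+\Theta\|u\|_t$. Denoting the final constant by $K(R)$, we have shown that
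\begin{equation}\label{eq:gain}
\|I_n\|_t\le R\quad\Longrightarrow\quad\|u\|_t\le\frac{K(R)+LR}{s^*-\Theta}.
\end{equation}
This also holds for $t<\tau_s$, since $K(R)\ge s^*\rho$. Under (H1), $K(R)$ does not depend on $R$.

\emph{Phase 4: Closing the loop.}
Define $\Lambda^*:=(s^*-\Theta)/\big(\|S\|(K(1)+L)\big)$. The inequality
\begin{equation}\label{eq:R}
\Lambda\|S\|\,\frac{K(R)+LR}{s^*-\Theta}<R
\end{equation}
holds for all large $R$ in case~(a), and for $R=1$ in case~(b). Fix such an $R$. If $\|I_n\|_t=R$ for some $t<\omega$, then \eqref{eq:gain}, Lemma~\ref{lem:delay} and~\eqref{eq:R} give the contradiction $\|I_n\|_t<R$. Since $t\mapsto\|I_n\|_t$ is continuous and starts at zero, it stays below $R$ on $[0,\omega)$.

All the preceding bounds thus hold up to $\omega$. So $\hat x$, $I$, $a_j$ and $u$ are bounded on $[0,\omega)$, and by Assumption~\ref{A1} so is $\hat\eta$. The bounds on $a_j$ and $u$ keep the quantities in~\eqref{eq:dom} away from~$1$. If $\omega$ were finite, the graph of $X$ would lie in a compact subset of $\mathcal D$. Hence $\omega=\infty$.

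Undoing the time shift gives a closed-loop solution with (i) and (ii). Property~(iii) is part of~\eqref{eq:dom}, and \eqref{eq:iv} follows from Lemma~\ref{lem:delay}. Finally, by the uniqueness in Phase~1, any other closed-loop solution has the same $I$ and $u$ on its interval of existence. By uniqueness for~\eqref{eq:sys}, it also has the same $(x,\eta)$. \hfill$\square$

\end{document}
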